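\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\bf Neural networks for valid causal inference without sample splitting: beyond the $n^{-1/4}$ rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are used to fit the nuisance models of doubly robust estimators of average causal effects. With sample splitting, inference is valid when the fits are consistent and the product of their errors is $o(n^{-1/2})$. Without it, the theory for convolutional and feed-forward networks also asks that the outcome fit converge faster than $n^{-1/4}$, however well the propensity score is known. We bound the error caused by reusing the sample, sharply up to logarithms. The bound holds for penalized least squares over an arbitrary, possibly nonconvex, class and for any covariate distribution, provided that the responses have a regular density or are jittered. For a fit of complexity $K$ and mean squared error $K/n$, the bias is at most of order $K/n$ times the average of the $K$ largest fitting errors. The required rate therefore drops from $n^{-1/4}$ to $n^{-1/6}$ when the errors are evenly spread, and an example shows that neither exponent can be improved. The proof rests on a new stability property: deleting an observation changes the distribution of a least squares fit by only $O(K/n)$ in total variation, on average. Finally, we show that global pooling over a long covariate history spreads the errors of a convolutional network automatically. This halves the outcome smoothness above which sample splitting is known to be unnecessary.
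\end{abstract}

\newpage
\section{Introduction}

Neural networks are a common tool for confounding adjustment in large observational databases, and Convolutional Neural Networks (CNN) are a natural choice when the covariates are histories. \citet{flm} for feed-forward networks, and \citet{gmd} for CNN, justified the simplest way to use them. Each nuisance function is fitted once, by empirical risk minimization, and the Augmented Inverse Probability Weighting (AIPW) estimator \citep{rrz} is evaluated on the same observations. Both papers rely on an outcome fit that converges faster than $n^{-1/4}$. With sample splitting, only the product of the outcome and propensity score errors has to be $o_P(n^{-1/2})$ \citep{dml}, so that a well understood treatment mechanism can make up for a complicated outcome. \citet[Remark 1]{gmd} draw attention to this discrepancy. We determine how much of this rate double robustness survives when the sample is not split.

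The obstacle is a single remainder, the own-observation term. It arises because the outcome fit depends on which units were treated. If the fit has complexity $K$ and error $\sqrt{K/n}$, empirical process theory bounds the term by $K/n$, which is the origin of the exponent $1/4$. As a bound on the supremum over the model, this cannot be improved. We show that the least squares solution stays far below the supremum unless its errors are concentrated on few units. For any class and any penalty, the term is at most of order
\begin{equation}\label{eq:intro}
 \frac Kn\times\text{average of the $K$ largest fitting errors}+\frac{\sqrt K}{n}.
\end{equation}
The second part is negligible whenever $K=o(n)$. When the errors are evenly spread, the first part is of \emph{third} order in the error. The rate $n^{-1/6}$ is then enough, and the complexity can approach $n^{2/3}$ instead of $n^{1/2}$.

Earlier results that improve on the empirical process bound use the form of a particular estimator. Own-observation bias has been computed for series and other linear smoothers \citep{nr,cjm,mm}. Closest to our result, \citet{bz} found the threshold $n^{2/3}$ for the sparsity up to which the debiased Lasso needs no degrees-of-freedom adjustment, in a linear model with Gaussian design and known covariance. We show that the same threshold governs AIPW without linearity, convexity or Gaussian design. \citet{csa} dispense with splitting when a single observation changes the fitted values by $o(n^{-1/2})$. For ordinary least squares this already requires $K=o(n^{1/2})$, and a nonconvex fit can jump when one observation is deleted. We use stability of the \emph{distribution} of the fit, and prove that it holds automatically. Recent work on black-box nuisance models \citep{gu} changes the estimator to reduce its bias, whereas we keep the usual AIPW estimator.

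The proof starts from the fact that the responses for which least squares selects a given function form a convex set, whatever the class. Such polyhedra are familiar from selective inference \citep{lee}. We combine this with the theorem of \citet{prekopa}, the information bounds of \citet{rz} and \citet{xr}, and a version of the leave-one-out lemma of \citet{cw} in which the criterion is tilted as in objective perturbation \citep{cms}. Stability in total variation is a notion from adaptive data analysis \citep{bassily}, where it is obtained from specially designed randomized algorithms.

Section \ref{sec:theory} introduces the parameters, the estimators and the main results. Section \ref{sec:sharp} analyzes an example in which \eqref{eq:intro} is attained and confidence intervals fail. In Section \ref{sec:cnn} we verify the conditions for CNN applied to time-structured covariates. Section \ref{sec:disc} discusses limitations, and the proofs are in the Appendix.

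\section{Theory and method}\label{sec:theory}

\subsection{Causal parameters and uniformly valid inference}

Let $T$ be a binary treatment, $Y(0)$ and $Y(1)$ the potential outcomes, and $X$ the pre-treatment covariates. The Average Causal Effect (ACE) and the Average Causal Effect among the Treated (ACET) are
\[
 \tau=\E\{Y(1)-Y(0)\},\qquad \tau_{\rm T}=\E\{Y(1)-Y(0)\mid T=1\}.
\]
Write $\mu_t(x)=\E\{Y(t)\mid X=x\}$, $p_t(x)=\Pp(T=t\mid X=x)$ and $p=p_1$. The Data Generating Process (DGP), including the dimension of $X$, may change with $n\ge3$. A constant $\kappa\in(0,1/2)$ is fixed throughout.

\begin{assumption}\label{as:dgp}
The observations $(y_i,t_i,x_i)$, $i\le n$, are i.i.d.\ copies of $(Y,T,X)$, and:
\begin{enumerate}
\item[a.] $Y=Y(T)$, and $Y(t)$ is independent of $T$ given $X$ for $t=0,1$.
\item[b.] $\kappa\le p(X)\le1-\kappa$.
\item[c.] $\E\mu_t(X)^4\le1/\kappa$, $\E[\{Y-\mu_T(X)\}^4\mid X,T]\le1/\kappa$ and $\mathrm{Var}(Y\mid X,T)\ge\kappa$.
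\end{enumerate}
\end{assumption}

Given fits $\hat\mu_t$, $\hat p_1=\hat p$ and $\hat p_0=1-\hat p$, put
\[
 \hat\psi_{t,i}=\hat\mu_t(x_i)+\frac{\one\{t_i=t\}}{\hat p_t(x_i)}\{y_i-\hat\mu_t(x_i)\},
\]
and let $\psi_{t,i}$ be the same expression with the true functions. With $\En$ denoting the average over all $n$ units, the AIPW estimators and their variance estimators are
\begin{align*}
 \hat\tau&=\En[\hat\psi_{1,i}-\hat\psi_{0,i}],&
 \hat V&=\En[(\hat\psi_{1,i}-\hat\psi_{0,i}-\hat\tau)^2],\\
 \hat\tau_{\rm T}&=\En[y_i-\hat\psi_{0,i}]/\En[t_i],&
 \hat V_{\rm T}&=\En[(y_i-\hat\psi_{0,i}-\hat\tau_{\rm T}t_i)^2]/\En[t_i]^2 .
\end{align*}
The following conditions are the counterparts of those used with sample splitting.

\begin{assumption}\label{as:rates}
The fit $\hat p$ depends only on $(x_i,t_i)_{i\le n}$ and takes values in $[\kappa,1-\kappa]$. Moreover, $\En[(\hat p-p)^2]=o_P(1)$ and
\[
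 \En[(\hat\mu_t-\mu_t)^2]^{1/2}\,\En[(\hat p-p)^2]^{1/2}=o_P(n^{-1/2}).
\]
\end{assumption}

Without splitting, one must also show that the own-observation term
\begin{equation}\label{eq:Gamma}
 \Gamma_t=\En\Big[\Big(\frac{\one\{t_i=t\}}{p_t(x_i)}-1\Big)\{\hat\mu_t(x_i)-\mu_t(x_i)\}\Big]
\end{equation}
is $o_P(n^{-1/2})$. This is Assumption 3(c) of \citet{gmd}; see also \citet{farrell}. The term does not involve $\hat p$, so it is present even in a randomized experiment.

\subsection{Least squares networks}\label{sec:ls}

For a class $\F$ of functions and a penalty $\pen:\F\to[0,\infty)$, neither depending on the data, the outcome model in arm $t$ is fitted by minimizing
\[
 L_t(f)=\sum_{i:\,t_i=t}\{y_i^*-f(x_i)\}^2+\pen(f).
\]
The training response $y_i^*$ is either $y_i$, or $y_i$ plus an independent standard Laplace variable. We call the second choice jittering. The AIPW estimator always uses $y_i$.

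\begin{assumption}\label{as:noise}
Given $x_i$ and $t_i$, the error $\varepsilon_i=y_i^*-\mu_{t_i}(x_i)$ has a density $\varphi$ with mean zero such that
\[
 \kappa\one\{|y|\le2\kappa\}\le\varphi(y)\le\kappa^{-1}e^{-\kappa|y|},\qquad
 \kappa\varphi^*\le\varphi\le\kappa^{-1}\varphi^*
\]
for some log-concave density $\varphi^*$. Both densities may depend on $(x_i,t_i)$.
\end{assumption}

For a suitable $\kappa$, this covers Gaussian errors with variances bounded above and below. It covers outcomes on a fixed interval whose conditional density is bounded above and below, with $\varphi^*$ uniform. After jittering it covers every bounded outcome, including binary ones, with $\varphi^*$ the Laplace density. No symmetry or smoothness of $\varphi$ is needed.

Let $H$ be such that, for all $x_1,\dots,x_n$, the set $\{(f(x_1),\dots,f(x_n)):f\in\F\}$ is covered by at most $e^H$ balls of radius $n^{-9}$ in the maximum norm. For uniformly bounded networks with $Q$ weights, depth $L$ and the Rectified Linear Unit (ReLU) activation, one can take $H=O(QL\log Q\log n)$ \citep[Theorem 12.2]{ab}, by the pseudo-dimension bound of \citet{bhlm}. This is the complexity term used by \citet{flm} and \citet{gmd}.

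Let $A_K(g)$ be the average of the $K$ largest numbers among $|g(x_1)|,\dots,|g(x_n)|$. For $\delta>0$ and an integer $K$ with
\begin{equation}\label{eq:K}
 (H+1)\log n\le K\le n,
\end{equation}
let $\mathcal E_t$ be the event on which
\begin{enumerate}
\item[(E1)] $\hat\mu_t\in\F$ and $L_t(\hat\mu_t)\le\inf_{f\in\F}L_t(f)+n^{-7}$,
\item[(E2)] $\En[(\hat\mu_t-\mu_t)^2]\le K/n$,
\item[(E3)] $A_K(\hat\mu_t-\mu_t)\le\delta$.
\end{enumerate}
Fits and events are assumed measurable, and ties may be broken in any way. The class may differ between the arms. It may also be any subclass, possibly depending on the DGP, of the class used for fitting.

\subsection{Main results}

Our first result concerns least squares alone. We write $d_{\rm TV}$ for the total variation distance between the distributions of two random elements.

\begin{theorem}\label{th:stab}
Let $x_1,\dots,x_m$ be fixed, with $m\le n$, and let $y_i^*=\mu(x_i)+\varepsilon_i$, where the errors are independent with densities as in Assumption \ref{as:noise}. Let $\F$ be a finite ordered class. Let $\hat f$ be the first minimizer of $\sum_{j\le m}\{y_j^*-f(x_j)\}^2+\pen(f)$ over $\F$, and let $\hat f^{-i}$ be the first minimizer when term $i$ is deleted. Then
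\[
 \sum_{i=1}^m d_{\rm TV}(\hat f,\hat f^{-i})\le C\Big\{(1+\log|\F|)\log n+\sum_{i=1}^m\E\big[(\hat f-\mu)^2(x_i)+(\hat f^{-i}-\mu)^2(x_i)\big]\Big\},
\]
where $C$ depends only on $\kappa$.
\end{theorem}

\begin{remark}
If $m=n$ and the right-hand side is of order $K$, a deletion changes the law of the whole fitted function by $K/n$ on average. The value of a single response can change that law by as much as $\sqrt{K/n}$. The proof shows that this larger effect is nearly linear in the response, and so averages out. Some continuity of the responses is necessary. The proportions of heads in $m$ and in $m-1$ tosses of a fair coin are least squares fits over a class of at most $2m+1$ constants, and their laws are almost mutually singular.
\end{remark}

The next theorem is the precise form of \eqref{eq:intro}.

\begin{theorem}\label{th:own}
Under Assumptions \ref{as:dgp}a, \ref{as:dgp}b and \ref{as:noise}, for every class $\F$, every penalty, every $\delta>0$ and every $K$ satisfying \eqref{eq:K},
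\[
 \E\big[|\Gamma_t|\,\one\{\mathcal E_t\}\big]\le C\,\frac{K\delta+\sqrt K}{n},
\]
where $C$ depends only on $\kappa$.
\end{theorem}

We can now replace the high-level condition on $\Gamma_t$. Let $\mathcal P_n$ be a set of DGPs. From here on, statements in probability are uniform over $\mathcal P_n$, in hypotheses as well as in conclusions. Put $c_\alpha=\Phi^{-1}(1-\alpha/2)$.

\begin{theorem}\label{th:valid}
Let Assumptions \ref{as:dgp}--\ref{as:noise} hold. Suppose that $\Pp(\mathcal E_t)\to1$ for $t=0,1$, with $K=o(n)$ and
\begin{equation}\label{eq:cond}
 K\delta=o(\sqrt n).
\end{equation}
Then $\hat\tau$ and $\hat\tau_{\rm T}$ are asymptotically linear with the efficient influence functions of the nonparametric model,
\[
 \sup_{P\in\mathcal P_n}\Big|\Pp_P\Big(|\hat\tau-\tau|\le c_\alpha\sqrt{\hat V/n}\Big)-(1-\alpha)\Big|\to0,
\]
and the same holds for $(\hat\tau_{\rm T},\tau_{\rm T},\hat V_{\rm T})$. For the ACET, the conditions on $\hat\mu_1$ are not needed.
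\end{theorem}

\begin{remark}
Write $\epsilon=\sqrt{K/n}$, so that \eqref{eq:cond} reads $\epsilon^2\delta=o(n^{-1/2})$. Jensen's inequality gives $A_K(g)\le\epsilon^{-2/q}\En[|g|^q]^{1/q}$. With $q=2$ we may always take $\delta=1$, and we recover the known condition $\epsilon=o(n^{-1/4})$. If the error is also of order $\epsilon$ in the empirical $L^q$ norm, then
\[
 \epsilon=o\big(n^{-q/(6q-4)}\big)
\]
suffices. This is $o(n^{-1/5})$ for $q=4$ and $o(n^{-1/6})$ for $q=\infty$.
\end{remark}

For many classes the errors are spread automatically, and ordinary $L^2$ rates are all that is needed. Let $\norm g_2^2=\E g(X)^2$ and $\norm g_{\exp}=\inf\{\rho>0:\E e^{|g(X)|/\rho}\le2\}$.

\begin{corollary}\label{cor}
Let Assumptions \ref{as:dgp} and \ref{as:noise} hold. Suppose that $\F$ is covered by $e^H$ balls of radius $n^{-9}$ in the supremum norm, and that for a constant $C_0$ and some $b=b_n\ge0$,
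\begin{equation}\label{eq:spread}
 \norm{f-\mu_t}_{\exp}\le C_0(\norm{f-\mu_t}_2+b)\qquad\text{for all }f\in\F.
\end{equation}
Let $H+1\le n\epsilon^2=o(n/\log n)$. Suppose that, with probability tending to one, (E1) holds and both $\En[(\hat\mu_t-\mu_t)^2]$ and $\norm{\hat\mu_t-\mu_t}_2^2$ are at most $\epsilon^2$. Then $\Pp(\mathcal E_t)\to1$ with $K=\lceil n\epsilon^2\log n\rceil$ and $\delta=C(\epsilon+b)\log n$, and
\[
 \Gamma_t=O_P\{\epsilon^2(\epsilon+b)\log^2n\}+o_P(n^{-1/2}).
\]
\end{corollary}

\begin{remark}
Let $X\in[-1,1]^d$ satisfy $\norm{v'X}_{\exp}\le C_0\norm{v'X}_2$ for all $v$, and let $\mu_t$ be linear with $k$ nonzero coefficients. Consider any penalized least squares fit that has, with probability tending to one, $O(k)$ nonzero coefficients, each bounded by $n$, and squared errors $O\{k\log(dn)/n\}$. The Lasso is an example under the usual conditions \citep{bc}. Corollary \ref{cor} applies with $b=0$, and \eqref{eq:cond} holds if $k\log(dn)=o(n^{2/3}/\log^{4/3}n)$. The unsplit analyses of \citet{bch} and \citet{farrell} require $k=o(n^{1/2})$.
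\end{remark}

\section{An example in which the bound is attained}\label{sec:sharp}

Consider a randomized experiment with $\hat p=p=1/2$. Let $X$ be uniform on $[0,1]$, and let $Y(0)$ and $Y(1)$ be standard normal and independent of $X$. Then $\mu_0=\mu_1=0$ and $\tau=0$. Take $\hat\mu_0=0$. Fit $\mu_1$ by unpenalized least squares, without jittering, over the nonnegative step functions
\[
 f=\sum_{k=1}^m\theta_k\one_{I_k},\qquad\theta_k\ge0,
\]
where $I_1,\dots,I_m$ are disjoint intervals of length $N/n$. Thus $\hat\theta_k$ is the positive part of the mean treated outcome in $I_k$. We set $\hat\theta_k=0$ if $I_k$ contains no treated unit.

\begin{theorem}\label{th:sharp}
Let $N\ge\log^2n$, $mN\le n$ and $m\log^2n=o(n)$. Then all hypotheses of Theorem \ref{th:valid} except possibly \eqref{eq:cond} hold, with $K\asymp m\log^2n$ and $\delta\asymp\sqrt{\log n/N}$. Moreover $\hat V\to4$ in probability, and for an absolute constant $c>0$,
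\[
 \sqrt n(\hat\tau-\tau)=Z_n-\sqrt n\,\Gamma_1,\qquad Z_n\sim N(0,4),\qquad
 -\sqrt n\,\Gamma_1\ge\frac{c\,m}{\sqrt{nN}}-o_P(1).
\]
The coverage of the confidence interval therefore tends to zero if $m/\sqrt{nN}\to\infty$.
\end{theorem}

Since $m/\sqrt N$ equals $K\delta$ up to logarithms, condition \eqref{eq:cond} is sharp up to logarithms over the whole range of $\delta$ from $\sqrt{K/n}$ to $1$. With $N=\log^2n$ the errors are concentrated, and inference fails once $m/(\sqrt n\log n)\to\infty$. Hence the exponent $1/4$ cannot be lowered on the basis of complexity and $L^2$ rates alone. With $N=n/m$ the errors are evenly spread, and inference fails once $m/n^{2/3}\to\infty$. Hence the exponent $1/6$ cannot be lowered either.

\begin{remark}
Let $\theta_k=N^{-1/2}$ when the treated units are in the majority in $I_k$, and $\theta_k=0$ otherwise. This function belongs to the same class and satisfies (E2) and (E3). Its own-observation term has expectation of order $m/n$, larger by a factor $\sqrt N$. Theorem \ref{th:own} therefore cannot be obtained from a bound that is uniform over the class.
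\end{remark}

\section{Convolutional networks for time-structured covariates}\label{sec:cnn}

We now let $X=(X_1,\dots,X_d)$ be a history, and let the outcome depend on local patterns in the same way wherever they occur. Write $x_{[l]}=(x_l,\dots,x_{l+s-1})$ for the window of length $s$ starting at time $l$ in a history $x$. The constants $s$, $\beta$ and $M$ are fixed.

\begin{assumption}\label{as:cnn}
We have $d\ge s$ and $\log d=O(\log n)$. The history is a Markov chain on $[0,1]$, not necessarily homogeneous, whose initial and transition densities lie in $[\kappa,1/\kappa]$. Moreover,
\[
 \mu_t(x)=c_t+d^{-1/2}\sum_{l=1}^{d-s+1}\phi_t(x_{[l]}),
\]
where $\phi_t$ lies in the H\"older ball of smoothness $\beta$ and radius $M$ on $[0,1]^s$.
\end{assumption}

The scaling allows the variance of $\mu_t(X)$ to be of order one. We fit a CNN with global pooling,
\[
 \mathcal C=\Big\{c+d^{-1/2}\sum_{l=1}^{d-s+1}\phi(x_{[l]}):\ |c|\le nd,\ \phi\in\mathcal N\Big\}.
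\]
The shared filter $\phi$ ranges over the class $\mathcal N$ of ReLU networks with depth $O(\log n)$, width $O(W)$ and $O(W\log n)$ nonzero weights in $[-1,1]$, with the output clipped to $[-M,M]$. We take $W\asymp n^{s/(2\beta+s)}$. Only two properties of $\mathcal N$ are used. It approximates the H\"older ball uniformly within $O(W^{-\beta/s})$, and its supremum norm entropy at any radius polynomial in $1/n$ is $O(W\log^3n)$. Both hold for a suitable choice of the constants \citep[Theorem 5 and Lemma 5]{sh}.

\begin{theorem}\label{th:cnn}
Let Assumptions \ref{as:dgp}, \ref{as:noise} and \ref{as:cnn} hold, and put $r=n^{-\beta/(2\beta+s)}$. Let $\hat\mu_t$ be computed from the units in arm $t$ and satisfy (E1) with $\F=\mathcal C$ and no penalty. Then $\En[(\hat\mu_t-\mu_t)^2]=O_P(r^2\log^6n)$ and
\[
 \Gamma_t=O_P\big\{(r^3+r^2d^{-1/2})\log^{14}n\big\}+o_P(n^{-1/2}).
\]
If Assumption \ref{as:rates} also holds, and
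\[
 \beta>\frac s4,\qquad d\ge n^\gamma\ \text{ for some }\ \gamma>\frac{s-2\beta}{s+2\beta},
\]
then the conclusions of Theorem \ref{th:valid} hold.
\end{theorem}

\begin{remark}
The condition $r=o(n^{-1/4})$ means $\beta>s/2$. Theorem \ref{th:cnn} halves this, and $d\ge n^{1/3}$ is always long enough. The gain applies whenever the propensity score is accurate enough for the product condition, for instance when it is known or follows a regular parametric model. Pooling helps because one window can move a fitted value by only $O(d^{-1/2})$. A large error at one unit must therefore be built from many windows.
\end{remark}

\section{Discussion}\label{sec:disc}

For least squares outcome models, the cost of reusing the sample is governed by the largest fitting errors. When these are comparable to the typical error, the unsplit AIPW estimator is rate double robust down to the outcome rate $n^{-1/6}$. Below that rate, or below $n^{-1/4}$ when the errors are concentrated, its confidence intervals can fail even in a randomized experiment. The propensity score fit is subject to no complexity restriction. The results also give a reason to use pooled convolutional architectures that is distinct from their economy of parameters.

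There are three main limitations. First, like \citet{flm} and \citet{gmd}, we study global minimizers of the training criterion. The proof does not cover local minima or early stopping. Second, discrete outcomes have to be jittered. Theorem \ref{th:stab} is false without this, and we do not know whether Theorem \ref{th:own} is. Third, for unconstrained networks on a fixed number of covariates, we have not determined whether least squares concentrates its errors. In that case Theorem \ref{th:own} reproduces the known bound, up to a logarithm, until a rate in some $L^q$ norm with $q>2$ is available.

\section{Appendix}

The constants $c,C>0$ may change from line to line. In the proofs of Theorems \ref{th:stab} and \ref{th:own} they depend only on $\kappa$.

\subsection{Proof of Theorem \ref{th:stab}}

For nonnegative vectors $v,w$ indexed by $f$, put $h^2(v,w)=\sum_f(\sqrt{v_f}-\sqrt{w_f})^2$. Then $h$ is a metric, $h^2$ is convex in each argument, and $h^2(v,w)\le\norm{v-w}_1$. For probability vectors, $h^2$ is at most $2$ and at most the Kullback--Leibler divergence.

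We call $w(y)$, $y\in\mathbb R$, a \emph{log-concave curve} if every $w(y)$ is a probability vector and every coordinate $w_f$ is a log-concave function. For a density $\lambda$, write $\lambda w=\int w(y)\lambda(y)\,dy$. The following lemma says that such a curve is linear up to an error that is quadratic in $h$.

\begin{lemma}\label{le:lin}
Let $w$ be a log-concave curve and $\lambda$ a density with mean zero. Put $m_\lambda=\int_0^\infty y\lambda(y)\,dy$. Then
\[
 \norm{\lambda w-w(0)}_1\le\frac1{m_\lambda}\iint|y-y'|\,h^2\{w(y),w(y')\}\lambda(y)\lambda(y')\,dy\,dy' .
\]
\end{lemma}

\begin{proof}
For $u,v\ge0$ and $\theta\in(0,1)$,
\begin{equation}\label{eq:amgm}
 0\le(1-\theta)u+\theta v-u^{1-\theta}v^\theta\le(\sqrt u-\sqrt v)^2 .
\end{equation}
Indeed, the middle expression is nonnegative and concave in $\theta$, and hence at most twice its value at $1/2$.

Fix $a<0<b$, and put $\theta=-a/(b-a)$ and $\ell^{a,b}=(1-\theta)w(a)+\theta w(b)$. The vector with coordinates $G_f=w_f(a)^{1-\theta}w_f(b)^\theta$ lies below $w(0)$ by log-concavity, and below $\ell^{a,b}$ by \eqref{eq:amgm}. Both of these have total mass one. Therefore
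\[
 \norm{\ell^{a,b}-w(0)}_1\le2\sum_f(\ell_f^{a,b}-G_f)\le2h^2\{w(a),w(b)\}.
\]
Since $\lambda$ has mean zero, $(b-a)\lambda(a)\lambda(b)/m_\lambda$ is a probability density on $\{a<0<b\}$, under which the mean of $\ell^{a,b}$ is $\lambda w$. This is the usual decomposition into centered two-point laws. Integrating the last display proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stab}]
\emph{Step 1: log-concavity.} Since $\varphi_j\ge\kappa\varphi_j^*$, we can write $\varepsilon_j=B_j\varepsilon_j^*+(1-B_j)\varepsilon_j'$. Here all variables are independent, $B_j$ is Bernoulli with mean $\kappa$, and $\varepsilon_j^*$ has density $\varphi_j^*$. Put $U_j=(B_j,\varepsilon_j')$.

Fix $i$, write $\varphi=\varphi_i$ and $\varphi^*=\varphi_i^*$, and condition on $U_{-i}=(U_j)_{j\ne i}$. For $y\in\mathbb R$, let $q(y)$ be the law of $\hat f$ when $\varepsilon_i$ is set to $y$. The difference between the criteria of two functions is affine in $(y,\varepsilon_{-i}^*)$. Thus $\{\hat f=f\}$ is defined by finitely many strict or weak affine inequalities, and is convex. Marginals of log-concave functions are log-concave \citep{prekopa}, so $q$ is a log-concave curve. The conditional law of $\hat f$ is $\varphi q$.

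\emph{Step 2: an information bound.} Put
\[
 J_i=\iint h^2\{q(y),q(y')\}\varphi(y)\varphi(y')\,dy\,dy' .
\]
By $\varphi\le\varphi^*/\kappa$ and the triangle inequality,
\[
 J_i\le4\kappa^{-2}\int h^2\{q(y),\varphi^*q\}\varphi^*(y)\,dy
 \le4\kappa^{-2}\int\mathrm{KL}\{q(y)\,\|\,\varphi^*q\}\varphi^*(y)\,dy .
\]
The last integral is the mutual information between $\varepsilon_i^*$ and $\hat f$, given the value of $U_{-i}$ and given $B_i=1$. Hence $\E J_i\le4\kappa^{-3}I(\varepsilon_i^*;\hat f\mid U)$. The $\varepsilon_i^*$ are independent given $U$, so
\begin{equation}\label{eq:info}
 \sum_i\E J_i\le C\,I(\varepsilon_1^*,\dots,\varepsilon_m^*;\hat f\mid U)\le C\log|\F| .
\end{equation}

\emph{Step 3: changing the law of the $i$th error.} Let $\nu$ be the symmetric triangular density on $[-\kappa,\kappa]$. Since $\varphi\ge\kappa$ on $[-2\kappa,2\kappa]$,
\begin{equation}\label{eq:nu}
 \nu(y-a)\le C\varphi(y),\qquad|\nu(y-a)-\nu(y)|\le C|a|\varphi(y)\qquad\text{for }|a|\le\kappa .
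\end{equation}
Apply Lemma \ref{le:lin} to $q$, with $\lambda=\varphi$ and with $\lambda=\nu$. In both cases $m_\lambda\ge c$. By the exponential tail of $\varphi$, the region $|y-y'|>C\log n$ contributes at most $C/n$. This gives
\begin{equation}\label{eq:s3}
 \norm{\varphi q-\nu q}_1\le C(J_i\log n+1/n).
\end{equation}

\emph{Step 4: removing large errors at $x_i$.} Put $a_f=f(x_i)-\mu(x_i)$, $\F_i=\{f\in\F:|a_f|\le\kappa\}$, and
\[
 e_i=J_i+\E\big[a_{\hat f}^2+a_{\hat f^{-i}}^2\mid U_{-i}\big].
\]
We shall show that the conditional law $q^{-i}$ of $\hat f^{-i}$ satisfies
\begin{equation}\label{eq:goal}
 \norm{\nu q-q^{-i}}_1\le Ce_i .
\end{equation}
If $\F_i$ is empty, then $e_i\ge\kappa^2$ and \eqref{eq:goal} is trivial. Otherwise define the log-concave curve $w$ in the same way as $q$, but minimizing over $\F_i$, and put $\bar w=\varphi w$. The two minimizers coincide when $\hat f\in\F_i$. By Markov's inequality, $\int\norm{w(y)-q(y)}_1\varphi(y)\,dy\le Ce_i$. It follows that
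\begin{equation}\label{eq:s4}
 \norm{\nu q-\nu w}_1\le Ce_i,\qquad
 \int h^2\{w(y),\bar w\}\varphi(y)\,dy\le Ce_i,\qquad
 \sum_f\bar w_fa_f^2\le e_i .
\end{equation}
The first bound uses \eqref{eq:nu}. For the second, convexity bounds the integral by the analogue of $J_i$ for $w$, and the triangle inequality bounds this analogue by $3J_i+Ce_i$. The third holds because the restricted minimizer never has a larger value of $|a_f|$ than $\hat f$.

\emph{Step 5: tilting the deleted criterion.} Let $L^{-i}$ be the criterion without term $i$. For $z\in\mathbb R$, let $u(z)$ be the law of the first minimizer of $L^{-i}(f)-2za_f$ over $\F_i$. As in Step 1, $u$ is a log-concave curve. As in Step 4,
\begin{equation}\label{eq:s5a}
 \norm{u(0)-q^{-i}}_1\le Ce_i .
\end{equation}
Suppose that $f$ is this first minimizer. If $\varepsilon_i$ is set to $a_f+z$, the full criterion at $f'\in\F_i$ equals
\[
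 L^{-i}(f')+(a_f+z-a_{f'})^2=\{L^{-i}(f')-2za_{f'}\}+(a_f-a_{f'})^2+z^2+2za_f .
\]
The term $(a_f-a_{f'})^2$ is nonnegative and vanishes at $f'=f$. Hence $f$ is also the first minimizer of the full criterion over $\F_i$, and
\begin{equation}\label{eq:dom}
 u_f(z)\le v_f(z):=w_f(a_f+z)\qquad\text{for all }f\in\F_i\text{ and }z\in\mathbb R .
\end{equation}

The vector $v(z)$ need not have mass one, but its $\nu$-average is close to $\nu w$. Since $\nu(\cdot-a_f)-\nu$ integrates to zero, \eqref{eq:nu} gives
\begin{align*}
 \norm{\nu v-\nu w}_1&=\sum_f\Big|\int\{w_f(y)-\bar w_f\}\{\nu(y-a_f)-\nu(y)\}\,dy\Big|\\
 &\le C\sum_f\int|a_f|\,|w_f(y)-\bar w_f|\,\varphi(y)\,dy\le Ce_i .
\end{align*}
The last step uses \eqref{eq:s4} and the elementary inequality $|a||x-x'|\le2(\sqrt x-\sqrt{x'})^2+a^2x'$, valid for $|a|\le1$ and $x,x'\ge0$. By \eqref{eq:dom}, and because $u(z)$ and $\nu w$ have mass one,
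\[
 \int\norm{v(z)-u(z)}_1\nu(z)\,dz=\sum_f(\nu v)_f-1\le Ce_i .
\]
The last two displays give
\begin{equation}\label{eq:s5b}
 \norm{\nu w-\nu u}_1\le Ce_i .
\end{equation}
A change of variable in each coordinate, followed by \eqref{eq:nu} and \eqref{eq:s4}, shows that $\int h^2\{v(z),\bar w\}\nu(z)\,dz\le Ce_i$. Consequently
\[
 \int h^2\{u(z),\bar w\}\nu(z)\,dz\le2\int\big[\norm{v(z)-u(z)}_1+h^2\{v(z),\bar w\}\big]\nu(z)\,dz\le Ce_i .
\]
Lemma \ref{le:lin} for $u$ and $\nu$, with the triangle inequality through $\bar w$, now yields
\begin{equation}\label{eq:s5c}
 \norm{\nu u-u(0)}_1\le Ce_i .
\end{equation}
Together, \eqref{eq:s4}, \eqref{eq:s5b}, \eqref{eq:s5c} and \eqref{eq:s5a} prove \eqref{eq:goal}.

By \eqref{eq:s3} and \eqref{eq:goal}, the conditional laws of $\hat f$ and $\hat f^{-i}$ are within $C(J_i\log n+1/n+e_i)$ of each other. The distance between the unconditional laws is at most the expectation of this bound. Summing over $i$ and using \eqref{eq:info} completes the proof.
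\end{proof}

\subsection{Proof of Theorem \ref{th:own}}

\begin{proof}
Condition on $x_1,\dots,x_n$. Put $D_i=\one\{t_i=t\}$, $\pi_i=p_t(x_i)$ and $\xi_i=D_i/\pi_i-1$. For units with $D_i=0$, replace $\varepsilon_i$ by a fresh draw from the error density of arm $t$ at $x_i$. This leaves $L_t$ unchanged and makes all the $D_i$ and $\varepsilon_i$ independent. To a function $f$ we attach its error vector $g=(f(x_i)-\mu_t(x_i))_{i\le n}$.

Let $\F'$ consist of the $f\in\F$ that satisfy the inequalities in (E2) and (E3). We may assume that it is nonempty. Partition $\F'$ into at most $e^H$ cells whose error vectors have diameter at most $2n^{-9}$ in the maximum norm. Choose one representative from each cell, and give it the infimum of the penalty over that cell. Let $\G$ be the resulting ordered finite class, $L$ its criterion, and $\tilde g$ the first minimizer. Every $g\in\G$ satisfies
\begin{equation}\label{eq:G}
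 \sum_ig_i^2\le K\le n,\qquad\sum_{i\in I}|g_i|\le(|I|+K)\delta\quad\text{for all }I\subseteq\{1,\dots,n\}.
\end{equation}

\emph{Step 1: the finite class.} Let $\mathsf Q_i^1$ and $\mathsf Q_i^0$ be the laws of $\tilde g$ given $D_{-i}$ and given $D_i=1$ or $D_i=0$, respectively. Put $\Delta_i=\norm{\mathsf Q_i^1-\mathsf Q_i^0}_1$, which is a function of $D_{-i}$. Theorem \ref{th:stab}, applied given $D$, shows that
\[
 \sum_iD_i\Delta_i\le CK+C\sum_i\big(\mathsf Q_i^1[g_i^2]+\mathsf Q_i^0[g_i^2]\big).
\]
Since $\kappa\le\pi_i\le1-\kappa$, we have $\E D_i\Delta_i\ge\kappa\E\Delta_i$ and $\E(\mathsf Q_i^1[g_i^2]+\mathsf Q_i^0[g_i^2])\le\E\tilde g_i^2/\kappa$. Therefore
\begin{equation}\label{eq:Delta}
 \sum_i\E\Delta_i\le CK .
\end{equation}

We next use the leave-one-out device of Stein's method. Let $\eta_i$ be $\tilde g_i$ clipped to $[-\delta,\delta]$. Put $S=\sum_i\xi_i\eta_i$ and $S_i=S-\xi_i\eta_i$. Let $\chi(x)$ be $x/\sqrt K$ clipped to $[-1,1]$. Since $|x|\le x\chi(x)+\sqrt K$,
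\[
 \E|S|\le\sqrt K+\sum_i\E[\xi_i\eta_i\chi(S_i)]+\sum_i\E[\xi_i\eta_i\{\chi(S)-\chi(S_i)\}].
\]
The last sum is at most $K^{-1/2}\sum_i\E\xi_i^2\eta_i^2\le C\sqrt K$. In the first sum, $F_i=\eta_i\chi(S_i)$ is a function of $(\tilde g,D_{-i})$ bounded by $\delta$. Hence
\[
 \E[\xi_iF_i\mid D_{-i}]=(1-\pi_i)\big(\mathsf Q_i^1[F_i]-\mathsf Q_i^0[F_i]\big)\le\delta\Delta_i .
\]
Also $\sum_i|\tilde g_i-\eta_i|\le K\delta$, by \eqref{eq:G}. With \eqref{eq:Delta} we obtain
\begin{equation}\label{eq:finite}
 \E\Big|\sum_i\xi_i\tilde g_i\Big|\le C(K\delta+\sqrt K).
\end{equation}

\emph{Step 2: near minimizers agree in arm $t$.} Outside an event of probability $C/n$, we have $\max_i|\varepsilon_i|\le n$, and then the sum of squares varies by at most $8n^{-7}$ within a cell. If $\mathcal E_t$ also holds, the representative $\check g$ of the cell of $\hat\mu_t$ satisfies $L(\check g)\le L(\tilde g)+\zeta$, where $\zeta=17n^{-7}$.

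We use an isolation argument of the kind used by \citet{bv}. Fix $i$ with $D_i=1$, condition on $D$ and $\varepsilon_{-i}$, and let $\tilde g(y)$ be the minimizer when $\varepsilon_i=y$. Increasing $y$ by $\rho>0$ adds $-2\rho g_i$ and a constant to $L(g)$. Thus every $g$ that is within $\zeta$ of the minimum at $y$ satisfies
\[
 \tilde g_i(y-\rho)-\frac\zeta{2\rho}\le g_i\le\tilde g_i(y+\rho)+\frac\zeta{2\rho}.
\]
The case $\zeta=0$ shows that $\tilde g_i$ is nondecreasing. It is bounded by $\sqrt n$, so $\int\{\tilde g_i(y+\rho)-\tilde g_i(y-\rho)\}\,dy\le4\rho\sqrt n$. The density of $\varepsilon_i$ is bounded. Taking $\rho=n^{-4}$, we find that the maximum of $|g_i-\tilde g_i|$ over all these $g$ has expectation at most $Cn^{-3}$. By Markov's inequality and a union bound, on $\mathcal E_t$ and outside an event of probability $C/n$,
\begin{equation}\label{eq:agree}
 |\check g_i-\tilde g_i|\le1/n\qquad\text{whenever }D_i=1 .
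\end{equation}

\emph{Step 3: they agree at most other units.} For $g,g'\in\G$, put $I(g,g')=\{i:|g_i-g_i'|>1/n\}$. A fixed set of at least $3K/\kappa$ units misses arm $t$ with probability at most $e^{-3K}$. There are at most $e^{2K}$ pairs, and $e^{-K}\le1/n$. Outside a further event of probability $1/n$, \eqref{eq:agree} therefore implies $|I(\check g,\tilde g)|<3K/\kappa$. By \eqref{eq:G} we then have
\[
 \sum_i|\hat\mu_t(x_i)-\mu_t(x_i)-\tilde g_i|\le C(1+K\delta).
\]
On all of $\mathcal E_t$, the Cauchy--Schwarz inequality gives $n|\Gamma_t|\le C\sqrt{nK}$. The exceptional events thus contribute at most $C$ to $\E[n|\Gamma_t|\one\{\mathcal E_t\}]$. The result follows from \eqref{eq:finite}.
\end{proof}

\subsection{Proofs of Theorem \ref{th:valid} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{th:valid}]
Put $g_i=\hat\mu_t(x_i)-\mu_t(x_i)$ and $\omega_i=D_i\{1/\hat p_t(x_i)-1/p_t(x_i)\}$. Then
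\begin{equation}\label{eq:dec}
 \hat\psi_{t,i}-\psi_{t,i}=-\xi_ig_i+\omega_i\{y_i-\mu_t(x_i)\}-\omega_ig_i .
\end{equation}
The average of the first term is $-\Gamma_t$, which is $o_P(n^{-1/2})$ by Theorem \ref{th:own}. Given all covariates and treatments, the average of the second has mean zero and variance at most $C\En[(\hat p-p)^2]/n=o_P(1/n)$. The average of the third is $o_P(n^{-1/2})$ by the Cauchy--Schwarz inequality and Assumption \ref{as:rates}. Hence $\En[\hat\psi_{t,i}-\psi_{t,i}]=o_P(n^{-1/2})$, and
\begin{align*}
 \hat\tau-\tau&=\En[\psi_{1,i}-\psi_{0,i}-\tau]+o_P(n^{-1/2}),\\
 \hat\tau_{\rm T}-\tau_{\rm T}&=\En[y_i-\psi_{0,i}-\tau_{\rm T}t_i]/\Pp(T=1)+o_P(n^{-1/2}).
\end{align*}
These are the efficient influence functions \citep{hahn}. By Assumption \ref{as:dgp}, they have mean zero, variances bounded away from zero and bounded fourth moments. The Berry--Esseen theorem gives uniform asymptotic normality.

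Squaring \eqref{eq:dec}, and using $K=o(n)$ and the same conditioning, gives $\En[(\hat\psi_{t,i}-\psi_{t,i})^2]=o_P(1)$. With Chebyshev's inequality, this shows that $\hat V$ and $\hat V_{\rm T}$ are uniformly consistent. The coverage statements follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Only (E3) has to be verified. The set $\{f\in\F:\norm{f-\mu_t}_2\le\epsilon\}$ contains a $2n^{-9}$-net with at most $e^K$ elements. Put $\rho=C_0(\epsilon+b)$. For an element $f$ of the net and a fixed set $I$ of $K$ units,
\[
 \Pp\Big\{\sum_{i\in I}|f(x_i)-\mu_t(x_i)|>\rho K(\log n+3)\Big\}\le2^Ke^{-K(\log n+3)} .
\]
There are at most $e^Kn^K$ pairs $(f,I)$. With probability at least $1-e^{-K}$, every $f\in\F$ with $\norm{f-\mu_t}_2\le\epsilon$ therefore satisfies $A_K(f-\mu_t)\le\rho(\log n+3)+2n^{-9}\le\delta$. The bound on $\Gamma_t$ follows from Theorem \ref{th:own}.
\end{proof}

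\subsection{Proof of Theorem \ref{th:sharp}}

\begin{proof}
Let $a_k$ and $b_k$ be the numbers of treated and control units in $I_k$, and put $n_k=a_k+b_k$. By binomial and Gaussian tail bounds, with probability tending to one,
\[
 N/2\le n_k\le2N,\qquad a_k\ge N/4,\qquad\hat\theta_k\le4\sqrt{\log n/N}\qquad\text{for all }k .
\]
For large $n$, the fit then belongs to the subclass with all $\theta_k\in[0,1]$, for which $H\le9m\log n$. It also satisfies $\sum_i\hat\mu_1(x_i)^2\le32m\log n$. This verifies the claims about $K$ and $\delta$. The expansion of $\hat\tau$ follows from \eqref{eq:dec}, with $Z_n=2n^{-1/2}\sum_i(2t_i-1)y_i$. The proof of the consistency of $\hat V$ did not use \eqref{eq:cond}.

We have $n\Gamma_1=\sum_k(a_k-b_k)\hat\theta_k$. Condition on covariates for which all $n_k\in[N/2,2N]$. The summands are then independent, and $a_k$ is binomial with parameters $n_k$ and $1/2$. Put $w(a)=a^{-1/2}$ for $a\ge1$ and $w(0)=0$, so that $\E(\hat\theta_k\mid a_k)=w(a_k)/\sqrt{2\pi}$. For $1\le a,b\le n_k$,
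\[
 (a-b)\{w(a)-w(b)\}\le-\tfrac12(a-b)^2n_k^{-3/2}.
\]
The pair $(a_k,b_k)$ is exchangeable, $\E(a_k-b_k)^2=n_k$, and $\Pp(a_kb_k=0)=2^{1-n_k}$. For large $n$ it follows that
\begin{align*}
 \E[(a_k-b_k)w(a_k)]&=\tfrac12\E[(a_k-b_k)\{w(a_k)-w(b_k)\}]\\
 &\le-\tfrac14n_k^{-1/2}+C\sqrt{n_k}\,2^{-n_k}\le-cN^{-1/2}.
\end{align*}
The second moment of a summand is at most
\[
 \E[(a_k-b_k)^2w(a_k)^2]\le4+n_k^2\,\Pp(a_k<n_k/4)\le C.
\]
Therefore $n\Gamma_1\le-cm/\sqrt N+O_P(\sqrt m)$. Since $m=o(n)$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:cnn}}

\begin{lemma}\label{le:markov}
Let $X$ be as in Assumption \ref{as:cnn}, and let $g(x)=c+\sum_l\gamma_l(x_{[l]})$ with $|\gamma_l|\le b$. Then
\[
 \mathrm{Var}\,g(X)\le Cdb^2,\qquad\norm g_{\exp}\le C(\norm g_2+b),\qquad
 \E g(X)^4\le C(\norm g_2^4+b^2\norm g_2^2),
\]
where $C$ depends only on $\kappa$ and $s$.
\end{lemma}

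\begin{proof}
Let $Z_j=\E(g\mid X_1,\dots,X_j)-\E(g\mid X_1,\dots,X_{j-1})$. Windows that end before $j$ contribute nothing to $Z_j$. At most $s$ windows contain $j$, and each contributes at most $2b$. A window starting at $l>j$ contributes at most $2b(1-\kappa)^{l-j}$, because the transition densities are at least $\kappa$. Thus $|Z_j|\le Cb$, and $\mathrm{Var}\,g=\sum_j\E Z_j^2\le Cdb^2$.

By the Markov property, $Z_j$ is a function of $X_{j-s},\dots,X_j$, where nonpositive indices are omitted. The conditional density of $X_{j-s}$ given its past is at most $\kappa^{-2}$ times its marginal density. Hence
\[
 \E(Z_j^2\mid X_1,\dots,X_{j-s-1})\le\kappa^{-2}\E Z_j^2 .
\]
Split $g-\E g=\sum_jZ_j$ into $s+1$ sums according to the residue of $j$ modulo $s+1$. Each sum $S$ is the final value of a martingale with increments bounded by $Cb$ and predictable variation at most $\kappa^{-2}\norm g_2^2$. Iterating the inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, gives $\E e^{\lambda S}\le\exp(C\lambda^2\norm g_2^2)$ for $|\lambda|\le c/b$. This proves the second claim. Rosenthal's inequality \citep[Theorem 2.12]{hh} bounds $\E S^4$ by a constant times the sum of the expected squared predictable variation and $\sum_j\E Z_j^4$. This proves the third.
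\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cnn}]
Lemma \ref{le:markov} applies to $f-\mu_t$ for every $f\in\mathcal C$, with $b=2Md^{-1/2}$. In particular \eqref{eq:spread} holds. The class $\mathcal C$ contains a supremum norm $n^{-9}$-net whose logarithmic size is at most $H=CW\log^3n$. Note that $W\asymp nr^2$. It remains to prove the $L^2$ rates.

Choose $\phi\in\mathcal N$ with $\norm{\phi-\phi_t}_\infty\le Cr$, and choose the intercept of the corresponding $f_0$ so that $\E(f_0-\mu_t)=0$. This intercept is $O(\sqrt d)$, so $f_0\in\mathcal C$ for large $n$. Lemma \ref{le:markov} gives $\norm{f_0-\mu_t}_2\le Cr$. Write
\[
 R(f)=\sum_iD_i(f-\mu_t)^2(x_i),\qquad B(f)=\sum_iD_i\varepsilon_i(f-\mu_t)(x_i).
\]
Then $R(f_0)=O_P(W)$ and $B(f_0)=O_P(\sqrt W)$. By (E1),
\[
 R(\hat\mu_t)\le2B(\hat\mu_t)+O_P(W).
\]
Truncating the errors at $C\log n$ changes none of them with probability tending to one, and shifts their conditional means by at most $1/n$. Hoeffding's inequality, given the covariates and treatments, and a union bound over the net show that, with probability tending to one,
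\[
 |B(f)|\le C\log n\,\sqrt{HR(f)}+1\qquad\text{for all }f\in\mathcal C .
\]
Therefore $R(\hat\mu_t)=O_P(W\log^5n)$.

For independent nonnegative variables $U_i$ and $x>0$, the probability that $\sum_i(U_i-\E U_i)\le-x$ is at most $\exp\{-x^2/(2\sum_i\E U_i^2)\}$ \citep{maurer}. Let $f$ be an element of the net with $\sigma^2=\norm{f-\mu_t}_2^2\ge r^2\log^6n$. By overlap and the fourth moment bound of Lemma \ref{le:markov},
\[
 \Pp\{R(f)\le\kappa n\sigma^2/2\}\le\exp\{-cn\min(1,\sigma^2)\}\le\exp(-cW\log^6n).
\]
A union bound over the net and the bound on $R(\hat\mu_t)$ show that $\norm{\hat\mu_t-\mu_t}_2\le2r\log^3n$ with probability tending to one.

Given the treatments and the data of arm $t$, the remaining covariates are independent, with density at most $1/\kappa$ relative to the law of $X$. Markov's inequality now gives $\En[(\hat\mu_t-\mu_t)^2]=O_P(r^2\log^6n)$. Corollary \ref{cor} applies with $\epsilon=r\log^4n$ and yields the bound on $\Gamma_t$.

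Finally, $\sqrt n\,r^3$ decays polynomially when $\beta>s/4$, and so does $\sqrt n\,r^2d^{-1/2}$ when $\gamma>(s-2\beta)/(s+2\beta)$. Thus \eqref{eq:cond} holds, and Theorem \ref{th:valid} applies.
\end{proof}

\end{document}
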